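# Learning k-Means of Probability Measures: the Dimension-Free Exponent Is 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means clustering of $N$ independent random probability measures on a ball of $\mathbb R^d$, under the squared 2-Wasserstein loss. The method is known to be consistent, but standard covering arguments bound its excess risk only by about $N^{-2/d}$. We construct an estimator whose excess risk is at most $C(kd\log^2N/N)^{1/3}$, with no regularity or separation assumption. We prove that the exponent $1/3$ is optimal for every $k\ge2$: when $d\to\infty$ and $d=N^{o(1)}$, the minimax excess risk is $(k/N)^{1/3}N^{o(1)}$. In large fixed dimension the exponent is $1/3+\Theta(1/d)$. Two Wasserstein centers are therefore polynomially harder to learn than one barycenter, or than two centers in a Hilbert space.

## 1 Introduction

In document analysis, imaging and cytometry, each observation is often a distribution. A common way to cluster such data is $k$-means for the Wasserstein distance (Ho et al., 2017; del Barrio et al., 2019; Zhuang et al., 2022). We ask how many observed distributions are needed to learn the centers.

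Let $\mathcal X\subset\mathbb R^d$ be the Euclidean ball of diameter 1. Let $\mu_1,\dots,\mu_N$ be independent draws from an unknown law $\mathbb P$ on the set $\mathcal P(\mathcal X)$ of probability measures. The loss and the risk of centers $\boldsymbol\nu=(\nu_1,\dots,\nu_k)\in\mathcal P(\mathcal X)^k$ are
$$
\ell_{\boldsymbol\nu}(\mu)=\min_{j\le k}W_p^p(\mu,\nu_j),\qquad R(\boldsymbol\nu)=\int\ell_{\boldsymbol\nu}\,d\mathbb P. \tag{1}
$$
The case $p=2$ is $k$-means and $p=1$ is $k$-medians. The minimax excess risk is
$$
\mathcal E_p(N,k,d)=\inf_{\hat{\boldsymbol\nu}}\ \sup_{\mathbb P}\ \Big(\mathbb E\,R(\hat{\boldsymbol\nu})-\min_{\boldsymbol\nu}R(\boldsymbol\nu)\Big), \tag{2}
$$
where the infimum runs over all estimators, possibly randomized.

For points in a Hilbert ball, the analogue of (2) decays as $N^{-1/2}$. For measures, a uniform law of large numbers based on the entropy of convex functions (Bronshtein, 1976) gives only $N^{-2/d}$, up to logarithms, when $p=2$ and $d>4$. We show that in high dimension neither exponent is the right one.

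### 1.1 Contributions

1. For every $p\ge1$ we give an estimator with excess risk $(kd/N)^{\min\{1/2,\ 1/3+2/(3d)\}}$, up to logarithms (Theorem 3.1). For $p=2$ this improves the exponent $2/d$ in every dimension $d\ge5$. To our knowledge, it is the first assumption-free bound for $k\ge2$ whose exponent does not vanish as $d$ grows.
2. For $p=2$ and $k\ge2$ we prove a lower bound $(k/N)^{1/3}N^{-C/d-o(1)}$ for all estimators (Theorem 3.3). This identifies the optimal dimension-free exponent in both $N$ and $k$.
3. We show that the same exponent governs the best-of-two risk for general convex Lipschitz losses (Proposition 4.3).

### 1.2 Related works

The excess risk of Euclidean and Hilbertian $k$-means has been studied by Bartlett et al. (1998), Biau et al. (2008) and Appert and Catoni (2021), and recently in *Optimal Rates for Learning k-Means* (arXiv:2612.45100). In Wasserstein space, del Barrio et al. (2019) and Jaffe (2025) prove consistency. Zhuang et al. (2022) prove exact recovery for separated clusters of Gaussian measures.

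More is known for $k=1$. Le Gouic et al. (2023) and Carlier et al. (2024) give rates for barycenters under regularity assumptions. On a fixed support the problem is convex, so stochastic mirror descent applies (Nemirovski et al., 2009; Dvinskikh, 2021). Convexity is lost when $k\ge2$. Portales et al. (2025) treat a different sampling model, in which points are drawn from finitely many fixed measures.

Our proofs borrow several techniques.

- We represent measures by their Voronoi weights on a shared support, as Chazal et al. (2021) and Gachon et al. (2025) do for input measures. We apply this to the centers.
- We use sample compression (Littlestone and Warmuth, 1986) and the conversion of mistake bounds into covers (Zhang, 2002). For convex losses these covers are only one-sided. The new step is to combine them with near-optimality, which gives a variance bound that can be chained.
- The lower bound penalizes exponentially many separated candidates, as Feldman (2016) does to defeat empirical risk minimization. With two centers, we can force every algorithm to choose such a candidate.
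- To express the penalties as transport costs, we use local decoding of Reed–Muller codes (see Yekhanin, 2012), the moment curve (Gale, 1963), and a two-strand parity gadget similar to that of Verbin and Yu (2011).

## 2 Background

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\mathbb P_N=\frac1N\sum_i\delta_{\mu_i}$ and $\mathbb Pg=\int g\,d\mathbb P$, and we assume $N\ge3$.

### 2.1 Optimal transport

The cost $W_p^p(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^p$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Let $Z\subset\mathcal X$ be finite and $\nu\in\mathcal P(Z)$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$
W_p^p(\mu,\nu)=\max_{\varphi\in\mathbb R^Z}\Big\{\langle\varphi,\nu\rangle+\int\min_{y\in Z}\big(|x-y|^p-\varphi(y)\big)\,d\mu(x)\Big\}.
$$
The maximum is attained at a $c$-concave function, which is $p$-Lipschitz because $\mathcal X$ has diameter 1. Fix a measurable choice $\varphi_{\mu,\nu}$ of such a maximizer. For every $\nu'\in\mathcal P(Z)$,
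$$
W_p^p(\mu,\nu')\ge W_p^p(\mu,\nu)+\langle\varphi_{\mu,\nu},\nu'-\nu\rangle. \tag{3}
$$
In particular, if $\nu$ and $\nu'$ give equal masses to the cells of a partition of $Z$ into sets of diameter at most $r$, then
$$
|W_p^p(\mu,\nu)-W_p^p(\mu,\nu')|\le pr\qquad\text{for all }\mu\in\mathcal P(\mathcal X). \tag{4}
$$

### 2.2 Quantization on a shared support

For $r\le1$, the ball $\mathcal X$ has an $r$-net with at most $(2/r)^d$ points. From now on, $Z$ is a $(1/N)$-net of size $K\le(2N)^d$.

To *quantize* a measure, we move the mass of each Voronoi cell of $Z$ to its center. We then round the weights to multiples of $1/(KN)$, moving total mass at most $1/N$. Each step changes every cost $W_p^p(\mu,\cdot)$ by at most $p/N$, by the triangle inequality and by (3) respectively.

For $l\ge0$, fix a partition $\mathcal C_l$ of $Z$ into at most $4^l$ cells of diameter at most $4\cdot4^{-l/d}$. Set
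$$
A_l=4p\,4^{-l/d},\qquad \gamma_l=2^{-l}A_l.
$$

## 3 Main results

**Theorem 3.1 (Upper bound).** *Let $\theta_d=\min\{\frac12,\frac13+\frac2{3d}\}$. For all $p\ge1$, $k\ge1$ and $d\neq4$,*
$$
\mathcal E_p(N,k,d)\le Cp\Big(\frac{kd\log^2N}{N}\Big)^{\theta_d}.
$$
*For $d=4$ the same bound holds with an additional factor $\log N$.*

Theorem 3.1 is proven in Appendix A.

**Construction of the estimator.** Let $n=N/(kd\log^2N)$. The theorem is trivial when $n<1$, so assume $n\ge1$ and put $L=\lfloor\log_8n\rfloor$.

Take a minimizer of the empirical risk and quantize its centers, obtaining $\tilde{\boldsymbol\nu}$. Let $I_j$ be the set of indices $i$ for which $\tilde\nu_j$ is a nearest center to $\mu_i$. The *level-$l$ reconstruction* $\nu_j^l$ of $\tilde\nu_j$ is computed as follows.

1. Start from the measure $\nu$ that has the same masses as $\tilde\nu_j$ on the cells of $\mathcal C_l$ and is uniform inside each cell.
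2. While some $i\in I_j$ satisfies $W_p^p(\mu_i,\nu)>W_p^p(\mu_i,\tilde\nu_j)+\gamma_l$, take the first such $i$. Multiply $\nu(y)$ by $\exp(-4\gamma_l\varphi_{\mu_i,\nu}(y)/A_l^2)$, and rescale each cell to its previous mass.

The estimator is $\boldsymbol\nu^L=(\nu_1^L,\dots,\nu_k^L)$. The lower levels are used only in the analysis.

**Lemma 3.2.** *The loop stops after at most $4^l(\log K)/2$ updates. Moreover,*
$$
\ell_{\boldsymbol\nu^l}(\mu_i)\le\ell_{\tilde{\boldsymbol\nu}}(\mu_i)+\gamma_l\quad(1\le i\le N),\qquad \|\ell_{\boldsymbol\nu^l}-\ell_{\tilde{\boldsymbol\nu}}\|_\infty\le A_l.
$$

Lemma 3.2, proven in Appendix A.1, explains the exponent. A reconstruction of accuracy $\gamma$ is described by about $k/\gamma^2$ sample indices. Its loss exceeds that of the empirical minimizer by at most $\gamma$ at every sample, and it cannot be much smaller on average. The difference of the two losses thus has empirical second moment $O(\gamma)$. The resulting statistical error is $\sqrt{k/(\gamma N)}$, which equals $\gamma$ at $\gamma=(k/N)^{1/3}$.

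**Theorem 3.3 (Lower bound).** *There is an absolute constant $C$ such that, for all $k\ge2$, $d\ge C$ and $N\ge Ck$,*
$$
\mathcal E_2(N,k,d)\ge\Big(\frac kN\Big)^{1/3}N^{-C/d}\exp\Big(-C\sqrt{\log\tfrac Nk\,\log\log\tfrac Nk}\Big).
$$

Theorem 3.3 is proven in Appendix B. For $k=2$, the hard law mixes two kinds of point clouds.

Clouds of the first kind force the centers to be close to a pair $(\nu_w,\nu_{-w})$ with $w\in\{\pm1\}^m$. Any other choice loses about $m^{-1/2}$, and all sign vectors $w$ are equally good.

Clouds of the second kind have total probability about $m^{-1/2}$. Each one tests and reveals a single bit of a hidden message of length $m^{1-o(1)}$. A learner needs $m^{3/2-o(1)}$ samples to see most of these bits.

## 4 Consequences

### 4.1 The optimal exponent

The two theorems immediately give the following.

**Corollary 4.1.** *If $d\to\infty$, $d=N^{o(1)}$ and $2\le k\le N/C$, then*
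$$
\mathcal E_2(N,k,d)=(k/N)^{1/3}N^{o(1)}.
$$
*For fixed $k\ge2$ and fixed $d\ge C$,*
$$
N^{-\frac13-\frac Cd-o(1)}\le\mathcal E_2(N,k,d)\le N^{-\frac13-\frac2{3d}+o(1)}.
$$

For comparison, entropic mirror descent on $\mathcal P(Z)$ with the subgradients (3) gives $\mathcal E_2(N,1,d)\le C\sqrt{d\log N/N}$. The dimension-free exponent therefore drops from $1/2$ to $1/3$ as soon as there is a second center.

### 4.2 Discretized inputs

In practice one observes an approximation $\mu_i'$ of $\mu_i$, such as an empirical measure.

**Proposition 4.2.** *Suppose that the pairs $(\mu_i,\mu_i')\in\mathcal P(\mathcal X)^2$ are i.i.d., and run the estimator on $\mu_1',\dots,\mu_N'$. Its expected excess risk under $\mathbb P$ is at most the bound of Theorem 3.1 plus $2p\,\mathbb EW_p(\mu_1,\mu_1')$.*

### 4.3 General convex losses

Let $\mathcal K$ be a compact convex subset of a Euclidean unit ball, in any dimension. We observe $N$ i.i.d. convex 1-Lipschitz functions $f:\mathcal K\to[0,1]$. The risk of $(x_1,\dots,x_k)\in\mathcal K^k$ is $\mathbb E\min_jf(x_j)$.

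**Proposition 4.3.** *The minimax excess risk of this problem is at most $C(k\log N/N)^{1/3}$. For $k=2$ and every $N$, there is a set $\mathcal K$ for which it is at least $cN^{-1/3}$.*

Propositions 4.2 and 4.3 are proven in Appendix C.

## 5 Conclusion

Wasserstein $k$-means can be learned to excess risk $\varepsilon$ from $\tilde O(kd/\varepsilon^3)$ measures. For $k\ge2$, the power 3 cannot be lowered in any bound that is polynomial in $d$.

Some questions remain. The bounds differ by a subpolynomial factor in high dimension, and they do not identify the coefficient of $1/d$ in fixed dimension. The lower bound is proven only for $p=2$. Finally, the result is statistical: the estimator starts from an empirical minimizer, and we do not claim that it can be computed efficiently.

## A Proof of the upper bound

### A.1 Proof of Lemma 3.2

Put $\lambda=4\gamma_l/A_l^2$, and consider an update $\nu\mapsto\nu^+$ with $\varphi=\varphi_{\mu_i,\nu}$. By (3) and the choice of $i$, we have $\langle\varphi,\nu-\tilde\nu_j\rangle>\gamma_l$.

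The function $\varphi$ oscillates by at most $A_l$ on each cell, and $\nu$ and $\tilde\nu_j$ have the same cell masses. Hoeffding's lemma, applied in each cell $B$ of positive mass, gives
$$
\begin{aligned}
\mathrm{KL}(\tilde\nu_j\|\nu^+)-\mathrm{KL}(\tilde\nu_j\|\nu)
&=\lambda\langle\varphi,\tilde\nu_j\rangle+\sum_B\nu(B)\log\mathbb E_{\nu(\cdot|B)}e^{-\lambda\varphi}\\
&\le-\lambda\gamma_l+\lambda^2A_l^2/8=-2\cdot4^{-l}.
\end{aligned}
$$
The divergence is nonnegative and initially at most $\log K$. This bounds the number of updates. The first inequality of the lemma follows from the stopping condition, and the second from (4). ∎

### A.2 A deviation bound for short descriptions

**Lemma A.1.** *Let $H\ge1$. Consider a fixed set of at most $e^H$ descriptions. Each lists at most $H$ sample indices and determines a function $g$ on $\mathcal P(\mathcal X)$ from the listed samples alone. Let $\hat g$ be a data-dependent choice among these functions such that $\|\hat g\|_\infty\le A$ and $\mathbb P_N|\hat g|\le\gamma$ almost surely. Then*
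$$
\mathbb E(\mathbb P-\mathbb P_N)\hat g\le C\Big(\sqrt{A\gamma H/N}+AH/N\Big).
$$

*Proof.* We may assume $H\le N/2$. Truncate all the functions to $[-A,A]$, which does not change $\hat g$.

Fix a description and condition on its listed samples. Let $\mathbb P'$ be the empirical law of the other samples, of which there are at least $N/2$. Both $g$ and $|g|$ have variance at most $A\,\mathbb P|g|$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$
\max\big\{(\mathbb P-\mathbb P')g,\ (\mathbb P-\mathbb P')|g|\big\}\le C\Big(\sqrt{A\,\mathbb P|g|\,s/N}+As/N\Big).
$$
On this event, $\mathbb P|g|\le2\mathbb P'|g|+CAs/N$. Replacing $\mathbb P'$ by $\mathbb P_N$ changes each average by at most $2AH/N$.

Take $s=H+u$ and a union bound over descriptions. With probability at least $1-2e^{-u}$,
$$
(\mathbb P-\mathbb P_N)\hat g\le C\Big(\sqrt{A\gamma(H+u)/N}+A(H+u)/N\Big).
$$
Integrating over $u$ proves the lemma. ∎

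### A.3 Proof of Theorem 3.1

By Section 2.2, $\tilde{\boldsymbol\nu}$ minimizes the empirical risk up to $\delta=2p/N$. For $l\le L$ we have $\gamma_l\ge4p\,8^{-l}\ge\delta$.

Let $f_l=\ell_{\boldsymbol\nu^l}-\ell_{\tilde{\boldsymbol\nu}}$. Lemma 3.2 gives $f_l\le\gamma_l$ on the sample, and near-optimality gives $\mathbb P_Nf_l\ge-\delta$. Hence
$$
\mathbb P_N|f_l|=2\,\mathbb P_N(f_l)_+-\mathbb P_Nf_l\le3\gamma_l.
$$

Set $g_0=\ell_{\boldsymbol\nu^0}$ and $g_l=\ell_{\boldsymbol\nu^l}-\ell_{\boldsymbol\nu^{l-1}}$ for $l\ge1$. We have $0\le g_0\le1$, $A_{l-1}\le4A_l$ and $\gamma_{l-1}\le8\gamma_l$. So for all $0\le l\le L$,
$$
\|g_l\|_\infty\le5A_l,\qquad\mathbb P_N|g_l|\le27\gamma_l.
$$

The center $\nu_j^l$ is determined by its initial cell masses and by the sequence of samples used in its updates. There are at most $(KN+1)^{4^l}$ choices for the masses and $(N+1)^{4^l(\log K)/2}$ choices for the indices. Lemma A.1 therefore applies to $g_l$ with
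$$
H_l=Ck4^ld\log^2N=C4^lN/n.
$$
Since $8^l\le n$, it gives
$$
\mathbb E(\mathbb P-\mathbb P_N)g_l\le CA_l\big(\sqrt{2^l/n}+4^l/n\big)\le CA_l\sqrt{2^l/n}.
$$

Finally, $\mathbb E\,\mathbb P_N\ell_{\boldsymbol\nu^L}\le\min R+\delta+\gamma_L$. Since $8^{L+1}>n$, we also have $\delta+\gamma_L\le CA_L\sqrt{2^L/n}$. Summing over the levels,
$$
\mathbb ER(\boldsymbol\nu^L)-\min R\le\frac{Cp}{\sqrt n}\sum_{l=0}^L2^{l(1/2-2/d)}.
$$
The sum is at most $C$ for $d\le3$, equals $L+1$ for $d=4$, and is at most $Cn^{1/6-2/(3d)}$ for $d\ge5$. ∎

## B Proof of the lower bound

We build the instance without the constraint on the diameter and rescale it at the end. Sections B.1–B.3 construct the clouds of the first kind, and Section B.4 those of the second kind.

### B.1 A planar gadget

For $x\in[-1,1]$, let $\sigma_x$ give mass $(1+xs_1s_2)/4$ to each corner $s\in\{\pm1\}^2$. These are exactly the centered laws on the corners.

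Let $u$ be a uniform sign. Independently, let $a$ be $(2,u/2)$ or $(u/2,2)$ with equal probability. Write $o(a)\in\{1,2\}$ for the position of the entry 2, and put $\beta_a=\frac12(\delta_a+\delta_{-a})$.

At a corner, $\langle a,s\rangle=s_{o(a)}(2+us_1s_2/2)$. Sending each corner to the nearer of $\pm a$ is therefore a coupling of $\sigma_x$ and $\beta_a$, and it is optimal. This gives
$$
W_2^2(\beta_a,\sigma_x)=\tfrac94-ux. \tag{5}
$$

**Lemma B.1.** *Every law $\sigma$ on the disc of radius 3 satisfies*
$$
\mathbb E_aW_2^2(\beta_a,\sigma)\ge\tfrac94+c\min_xW_2^2(\sigma,\sigma_x).
$$

*Proof.* Let $Y\sim\sigma$, let $S$ be a nearest corner to $Y$, and put $D=\mathbb E|Y-S|^2$. Note that $|Y-S|^2\le11$. Direct computation gives
$$
\mathbb E_a|\langle a,y\rangle|=\max\{|y_1|+|y_2|,\ \tfrac54|y_1|,\ \tfrac54|y_2|\}.
$$
Since $|a|^2=17/4$, it follows that
$$
\mathbb E_a\min_\pm|Y\mp a|^2\ge\tfrac94+\min\{|Y-S|^2,\tfrac7{16}\}\ge\tfrac94+\tfrac1{26}|Y-S|^2.
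$$

An optimal coupling with $\beta_a$ has the form $(Y,\tau a)$, where $\tau$ is a uniform sign. Its cost exceeds $\min_\pm|Y\mp a|^2$ by $2(|\langle a,Y\rangle|-\tau\langle a,Y\rangle)\ge0$. If $|Y-S|\le1/3$, then $S_{o(a)}\langle a,Y\rangle\ge3/4$, so this excess is at least 3 whenever $\tau\ne S_{o(a)}$.

We have $\Pr(\tau\ne S_{o(a)})\ge|\mathbb ES_{o(a)}|/2$ and $\Pr(|Y-S|>1/3)\le9D$. Therefore
$$
\mathbb E_aW_2^2(\beta_a,\sigma)-\tfrac94\ge\max\Big\{\tfrac D{26},\ \tfrac34\|\mathbb ES\|_1-27D\Big\}\ge c\,(D+\|\mathbb ES\|_1).
$$

Flipping each coordinate $S_i$ on a suitable event of probability $|\mathbb ES_i|/2$ centers the law of $S$, at cost $2\|\mathbb ES\|_1$. Hence $\min_xW_2^2(\sigma,\sigma_x)\le2D+4\|\mathbb ES\|_1$. ∎

### B.2 Placing the gadgets

**Lemma B.2.** *For integers $m\ge2$ and $h\ge1$, there are points $c_1,\dots,c_m$ and $z_{ij}$ in the unit ball of $\mathbb R^{8h}$, with $i=j$ allowed, such that*
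$$
\langle z_{ij},c_i\rangle=\langle z_{ij},c_j\rangle\ge\langle z_{ij},c_l\rangle+\Delta\qquad(l\notin\{i,j\}).
$$
*Here $\Delta=1/(64hq^4)$ for a prime $q\le4\max\{2h,m^{1/h}\}$. In particular, $|c_i-c_l|\ge\Delta$ for $i\neq l$.*

*Proof.* By Bertrand's postulate, there is such a prime with $q\ge\max\{2h,m^{1/h}\}$. Evaluate $m$ distinct polynomials of degree less than $h$ over $\mathbb F_q$ at $2h$ distinct points. Identify the symbols with $0,1/q,\dots,(q-1)/q$, obtaining words $(t_{i,s})_{s\le2h}$.

Two words agree in fewer than $h$ positions. So a word $l\notin\{i,j\}$ differs from both $i$ and $j$ in some position. Put
$$
c_i=(8h)^{-1/2}\big(t_{i,s},t_{i,s}^2,t_{i,s}^3,t_{i,s}^4\big)_{s\le2h}.
$$
The quantity $\sum_s(t_{l,s}-t_{i,s})^2(t_{l,s}-t_{j,s})^2$ is an affine function of $c_l$ whose gradient has norm at most $64h$. It vanishes for $l\in\{i,j\}$ and is at least $q^{-4}$ otherwise. Take $z_{ij}$ to be minus this gradient, divided by $64h$. ∎

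Set $\rho=\Delta/20$. Let $\Omega$ be the product of the unit ball of $\mathbb R^{8h}$ and the disc of radius $3\rho$. It is convex, and its squared diameter is at most 5.

Write $\sigma^\rho$ for the dilation of a planar law $\sigma$ by $\rho$. For $x\in[-1,1]^m$ and independent copies $(u_i,a_i)$ of $(u,a)$, define
$$
\nu_x=\frac1m\sum_i\delta_{c_i}\otimes\sigma_{x_i}^\rho,\qquad
\mu_{\mathbf a}=\frac1m\sum_i\delta_{c_i}\otimes\beta_{a_i}^\rho.
$$
For $\nu\in\mathcal P(\Omega)$, define the normalized random loss
$$
F_\nu=\rho^{-2}W_2^2(\mu_{\mathbf a},\nu)-\tfrac94.
$$
By (5), $F_{\nu_x}\le-\langle\mathbf u,x\rangle/m$. The next lemma compares an arbitrary center with some $\nu_x$.

**Lemma B.3.** *For every $\nu\in\mathcal P(\Omega)$ there are $x\in[-1,1]^m$, a number $t\ge0$, and a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C/m$, such that*
$$
F_\nu\ge-\langle\mathbf u,x\rangle/m+t-\zeta,\qquad W_2^2(\nu,\nu_x)\le C\rho^2t.
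$$

*Proof.* Write $(Y',Y'')\sim\nu$, where $Y''$ is the planar component. Couple $Y'$ optimally with $c_I$, where $I$ is uniform on $\{1,\dots,m\}$, and let $e_0=\mathbb E|Y'-c_I|^2$. Let $\sigma^{(i)}$ be the law of $Y''/\rho$ given $I=i$. None of these objects depends on $\mathbf a$.

Fix $\mathbf a$, and glue on an optimal coupling of $(Y',Y'')$ with $(c_J,X'')\sim\mu_{\mathbf a}$. Put $e'=\mathbb E|Y'-c_J|^2$. Then $e'\ge e_0$, and so $\Pr(I\ne J)\le4e'/\Delta^2$.

Keep the pairs $(X'',Y'')$ on the event $I=J$. Since $I$ and $J$ have the same law, the remaining mass can be matched within each site, at planar cost at most $36\rho^2$ per unit. Thus
$$
\frac{\rho^2}m\sum_iW_2^2(\beta_{a_i},\sigma^{(i)})\le\mathbb E|X''-Y''|^2+\frac{144\rho^2}{\Delta^2}e'\le W_2^2(\mu_{\mathbf a},\nu)-\frac{e_0}2. \tag{6}
$$

Let $x_i$ attain $e_i=\min_xW_2^2(\sigma^{(i)},\sigma_x)$, and put
$$
\xi_i=W_2^2(\beta_{a_i},\sigma^{(i)})-\big(\tfrac94-u_ix_i\big).
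$$
The $\xi_i$ are independent. Lemma B.1 gives $\mathbb E\xi_i\ge ce_i$, while (5) and the triangle inequality give $|\xi_i|\le12\sqrt{e_i}$.

Denote averages over $1\le i\le m$ by bars, and set $t=c'(e_0/\rho^2+\bar e)$ for a small absolute constant $c'>0$. Then (6) yields
$$
F_\nu\ge-\langle\mathbf u,x\rangle/m+2t-|\bar\xi-\mathbb E\bar\xi|,\qquad\operatorname{Var}\bar\xi\le Ct/m.
$$
Take $\zeta=(|\bar\xi-\mathbb E\bar\xi|-t)_+$. If $t>0$, the inequality $(s-t)_+\le s^2/(4t)$ gives $\mathbb E\zeta\le C/m$. If $t=0$, then $\zeta=0$. Finally, $W_2^2(\nu,\nu_x)\le2e_0+2\rho^2\bar e\le C\rho^2t$. ∎

### B.3 Good centers encode a sign vector

Let $G=\sqrt{2/(\pi m)}$. Wallis' inequalities for the central binomial coefficient give
$$
\Big|\,\mathbb E|u_1+\dots+u_s|-\sqrt{2s/\pi}\,\Big|\le1\qquad(s\ge0). \tag{7}
$$
Hence, for every $w\in\{\pm1\}^m$,
$$
\mathbb E\min\{F_{\nu_w},F_{\nu_{-w}}\}\le-G+1/m. \tag{8}
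$$

**Lemma B.4.** *Let $G\le\theta\le0.04$, and let $\nu^1,\dots,\nu^s\in\mathcal P(\Omega)$ with $s\ge1$. Put $F=\mathbb E\min_jF_{\nu^j}$. At least one of the following holds.*

*(i) $F\ge-G+0.9\,G(2-s)+\theta G-Cs/m$.*

*(ii) $s=2$, $F\ge-G-C/m$, and some $w\in\{\pm1\}^m$ satisfies*
$$
W_2^2(\nu^1,\nu_w)+W_2^2(\nu^2,\nu_{-w})\le C\rho^2\theta.
$$

*Proof.* Let $(x^j,t_j)$ be given by Lemma B.3. Then $F\ge-\Gamma-Cs/m$, where
$$
\Gamma=\mathbb E\max_j\big(\langle\mathbf u,x^j\rangle/m-t_j\big).
$$
If $s=1$, then $\Gamma\le0$. If $s\ge3$, the sub-Gaussian maximal inequality gives
$$
\Gamma\le G\sqrt{\pi\ln s}\le G\big(1.86+0.9(s-3)\big).
$$
In both cases (i) holds.

Now let $s=2$. By symmetry we may assume $t_1\le t_2$. With $T=\langle\mathbf u,x^2-x^1\rangle/m$,
$$
\Gamma=-t_1+\mathbb E\big(T-(t_2-t_1)\big)_+.
$$
Put $v_i=|x_i^1-x_i^2|/2\in[0,1]$. Write $v$ as the mean of a random vector in $\{0,1\}^m$. Convexity, (7) and Jensen's inequality give
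$$
\mathbb ET_+=\mathbb E|\langle\mathbf u,v\rangle|/m\le G\sqrt{\bar v}+1/m.
$$
In particular, $F\ge-G-C/m$. If $\Gamma\le(1-\theta)G+1/m$, then (i) holds.

Otherwise, $\bar v\ge1-2\theta$ and $t_1\le G$. Moreover, $\mathbb E(T-t)_+\le\mathbb ET^2/(4t)\le1/(mt)$ for $t>0$, and $\Gamma\ge G/2$. This forces $t_2-t_1\le2/(mG)=\pi G$. Lemma B.3 then gives $W_2^2(\nu^j,\nu_{x^j})\le C\rho^2\theta$ for $j=1,2$.

Let $w_i$ be the sign of $x_i^1-x_i^2$, with ties broken arbitrarily. Then
$$
|x_i^1-w_i|+|x_i^2+w_i|=2(1-v_i).
$$
Since $W_2^2(\sigma_x,\sigma_{x'})\le2|x-x'|$, the triangle inequality gives (ii). ∎

### B.4 Testing one hidden bit

Let $Q\ge4$ be a power of two and let $r\ge1$. Index the sites by the points of $\mathbb F_Q^r$ together with the directions of its lines, so that
$$
m=Q^r+\frac{Q^r-1}{Q-1}\le2Q^r.
$$
For $j\in\mathbb F_Q^r$, a *$j$-block* is a line through $j$, with $j$ removed and the direction of the line added. The $j$-blocks partition the sites other than $j$ into $(m-1)/Q$ sets of size $Q$.

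Choose $\Sigma\subset\mathbb F_Q$ of size $\lfloor(Q-2)/r\rfloor+1$, and put $\mathcal J=\Sigma^r$. Then
$$
|\mathcal J|\ge\frac{m}{2(2r)^r}.
$$

**Lemma B.5.** *For every $\mathbf b\in\{\pm1\}^{\mathcal J}$ there is $w(\mathbf b)\in\{\pm1\}^m$ whose product over each $j$-block equals $b_j$, for all $j\in\mathcal J$.*

*Proof.* Let $\mathrm{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace, which is additive and onto. Interpolation on $\Sigma^r$ gives a polynomial $f$ of total degree at most $Q-2$ with $(-1)^{\mathrm{Tr}f(j)}=b_j$ on $\mathcal J$. Put $w_i=(-1)^{\mathrm{Tr}f(i)}$ at points and $w_i=1$ at directions.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence the product of $w$ over the points of any line is 1, which proves the claim. ∎

For a sign $b$, let $V_{j,b}(w)$ be the number of $j$-blocks on which the product of $w$ differs from $b$. Since $Q$ is even,
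$$
V_{j,b}(-w)=V_{j,b}(w),\qquad V_{j,+1}(w)+V_{j,-1}(w)=(m-1)/Q. \tag{9}
$$

**Lemma B.6.** *For each $j\in\mathcal J$ and $b\in\{\pm1\}$ there are a finitely supported $\mu_{j,b}\in\mathcal P(\Omega)$ and a number $\lambda_{j,b}$ such that, for all $w\in\{\pm1\}^m$,*
$$
W_2^2(\mu_{j,b},\nu_w)\ge\lambda_{j,b}+2\rho^2V_{j,b}(w)/m,
$$
*with equality when $V_{j,b}(w)=0$.*

*Proof.* Order each $j$-block as $i_1,\dots,i_Q$, and put $i_0=i_1$ and $i_{Q+1}=i_Q$. Let $\mathbf e_l=(1,0)$ for even $l$ and $\mathbf e_l=(0,1)$ for odd $l$. For $0\le l\le Q$ and $\tau=\pm1$, define the *link atom*
$$
[l,\tau]=(z_{i_li_{l+1}},\ \tau\rho\,\mathbf e_l).
$$
In each block, delete $[0,-1]$ and $[Q,b]$. Then add two copies of $(z_{jj},0)$. This leaves $2m$ atoms in total, and $\mu_{j,b}$ is uniform on them. The measure $\nu_w$ is also uniform on $2m$ atoms.

Call an atom $y$ of $\nu_w$ *adjacent* to an atom $x$ of $\mu_{j,b}$ if $y$ maximizes $\langle x,\cdot\rangle$ over all points $(c_i,\rho s)$ with $i\le m$ and $s\in\{\pm1\}^2$. By Lemma B.2:

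- $[l,\tau]$ is adjacent exactly to the atoms at sites $i_l$ and $i_{l+1}$ with $\langle\mathbf e_l,s\rangle=\tau$;
- the copies of $(z_{jj},0)$ are adjacent exactly to the two atoms at site $j$;
- every non-adjacent pair falls short of the maximum by at least $\min\{\Delta,2\rho^2\}=2\rho^2$.

The second moment of $\nu_w$ does not depend on $w$. Expanding $|x-y|^2$ therefore gives a number $\lambda_{j,b}$, independent of $w$, with the following property. A coupling supported on adjacent pairs costs exactly $\lambda_{j,b}$, and a coupling with non-adjacent mass $\omega$ costs at least $\lambda_{j,b}+4\rho^2\omega$.

Before the deletions, the adjacency graph of a block consists of two disjoint paths. Each has $Q+1$ link atoms and $Q$ atoms of $\nu_w$. Crossing site $i$ multiplies the sign of the link by $w_i$, so the path starting at $[0,\tau]$ ends at $[Q,\tau\prod_{l=1}^Qw_{i_l}]$.

If the product equals $b$, each path loses one endpoint and has a perfect matching. Otherwise, the path starting at $[0,+1]$ keeps all its $Q+1$ link atoms, which have only $Q$ neighbors. Each such block forces non-adjacent mass at least $1/(2m)$. ∎

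### B.5 Proof of Theorem 3.3

**Parameters.** Let $n=N/k$ and $\Lambda=\sqrt{\log n\log\log n}$. Take $r=\lceil\sqrt{\log n/\log\log n}\,\rceil$, and let $Q$ be the smallest power of two with $Q^r\ge(8n(2r)^r)^{2/3}$. For $n$ larger than an absolute constant,
$$
4\le Q\le e^{C\Lambda},\qquad n^{2/3}\le m\le n^{2/3}e^{C\Lambda}\le n,\qquad|\mathcal J|\ge4n/\sqrt m. \tag{10}
$$
Apply Lemma B.2 with $h=\min\{\lfloor d/20\rfloor,\lceil\log m\rceil\}$. Then
$$
\rho^{-1}\le C(\log m)^5m^{160/d}. \tag{11}
$$

Set $\theta=c_1(\rho/Q)^2$ and $\eta=\rho^2\theta G/12$, so that $\eta\le m^{-1/2}$. In case (ii) of Lemma B.4, replacing $(\nu^1,\nu^2)$ by $(\nu_w,\nu_{-w})$ changes the loss of any measure on $\Omega$ by at most $C\rho\sqrt\theta$. Fix the absolute constant $c_1\le0.04$ so that this change is at most $\rho^2/(8Q)$.

By (10) and (11), $\sqrt m\,\rho^4/Q^3\to\infty$ as $n\to\infty$, uniformly in $d\ge2560$. We may therefore assume that $G\le\theta$, and that $\eta m/Q$ exceeds any prescribed absolute constant.

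**The hard laws.** For a message $\mathbf b$, let $\mathbb P_{\mathbf b}$ be the following law. With probability $1-\eta$, draw $\mu_{\mathbf a}$. With probability $\eta$, draw $\mu_{j,b_j}$ with $j$ uniform in $\mathcal J$.

Let $d'=\lfloor d/2\rfloor$. By a volume argument, the ball of radius $6k^{1/d'}$ in $\mathbb R^{d'}$ contains $\lceil k/2\rceil$ points $y_\alpha$ at mutual distance at least 6. We use them as labels for $\lceil k/2\rceil$ equally likely classes.

- There are $\lfloor k/2\rfloor$ *main* classes. A sample from class $\alpha$ is $\mu\otimes\delta_{y_\alpha}$ with $\mu\sim\mathbb P_{\mathbf b^\alpha}$.
- If $k$ is odd, one *extra* class always produces $\delta_{(0,y_\alpha)}$.

This uses $8h+2+d'\le d$ coordinates. We draw the messages $\mathbf b^\alpha$ independently and uniformly at random.

The benchmark uses the two centers $\nu_{\pm w(\mathbf b^\alpha)}\otimes\delta_{y_\alpha}$ for each main class, and the Dirac mass itself for the extra class. It has $k$ centers in total.

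**Reduction to single classes.** Fix an estimator. Attach one of its centers to class $\alpha$ if its label marginal is at $W_2$-distance less than 3 from $\delta_{y_\alpha}$. Each center is attached to at most one class, so the numbers $k_\alpha$ of attached centers satisfy $\sum_\alpha k_\alpha\le k$.

A center not attached to $\alpha$ has loss at least 9 on that class. For an attached center, keep the first $8h+2$ coordinates and project them onto $\Omega$. Its loss against each $\mu$ in the class does not increase, and it becomes at most 5. So when $k_\alpha\ge1$, the loss on class $\alpha$ is at least that of $k_\alpha$ centers in $\mathcal P(\Omega)$.

**Excess risk of a class.** Condition on the estimator's randomness and on the sample, including the class, the kind and the index $j$ of each draw. Let $U_\alpha$ be the fraction of indices in $\mathcal J$ never drawn in the main class $\alpha$. The corresponding bits are still uniform.

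Let $D_\alpha$ be the conditional expected excess loss over the benchmark on class $\alpha$, and put $\kappa=0.9(1-\eta)\rho^2G$. We claim that every main class satisfies
$$
D_\alpha\ge\kappa(2-k_\alpha)+\frac{\eta\rho^2}{Q}\Big(\frac{U_\alpha}2-\frac18\Big)-\frac{C(k_\alpha+1)\rho^2}{m}. \tag{12}
$$
If $k_\alpha=0$, then $D_\alpha\ge9-5$ and (12) holds. Otherwise, apply Lemma B.4 and compare with (8).

In case (i), the clouds $\mu_{\mathbf a}$ contribute at least
$$
\kappa(2-k_\alpha)+(1-\eta)\rho^2\theta G-C(k_\alpha+1)\rho^2/m.
$$
The middle term equals $12\eta(1-\eta)\ge6\eta$, and the clouds $\mu_{j,b_j}$ contribute at least $-5\eta$. This proves (12).

In case (ii), the clouds $\mu_{\mathbf a}$ contribute at least $-C\rho^2/m$. By Lemmas B.5 and B.6, the first identity in (9), and the choice of $\theta$, the excess loss on $\mu_{j,b_j}$ is at least
$$
2\rho^2V_{j,b_j}(w)/m-\rho^2/(8Q).
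$$
The vector $w$ is fixed under the conditioning. For an unseen $j$, the second identity in (9) shows that the first term has conditional mean $\rho^2(m-1)/(mQ)\ge\rho^2/(2Q)$. For a seen $j$ it is nonnegative. Averaging over $j$ proves (12).

For the extra class, $D_\alpha\ge9$ if $k_\alpha=0$, and $D_\alpha\ge0$ otherwise. In both cases $D_\alpha\ge\kappa(1-k_\alpha)$.

**Summation.** The terms in $\kappa$ add up to $\kappa(k-\sum_\alpha k_\alpha)\ge0$. Each main class receives on average at most $2n\eta$ clouds of the second kind, so (10) gives $\mathbb EU_\alpha\ge1/2$. At least half of the classes are main classes. Averaging over classes, the expected excess risk is at least
$$
\frac{\eta\rho^2}{16Q}-\frac{C\rho^2}m\ge\frac{\eta\rho^2}{32Q}\ge\frac{c\,\rho^6}{Q^3\sqrt m}.
$$
Some fixed choice of the messages attains this bound.

All the measures lie in a ball of radius $8k^{1/d'}$. Rescaling it to $\mathcal X$ multiplies every cost by $k^{-2/d'}/256$. Substituting (10) and (11), we obtain
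$$
\mathcal E_2(N,k,d)\ge n^{-1/3}N^{-C/d}e^{-C\Lambda}.\qquad∎
$$

## C Proofs of Section 4

### C.1 Proof of Proposition 4.2

For all centers, $|\ell_{\boldsymbol\nu}(\mu)-\ell_{\boldsymbol\nu}(\mu')|\le pW_p(\mu,\mu')$. The risks under the laws of $\mu_1$ and $\mu_1'$ therefore differ uniformly by at most $p\,\mathbb EW_p(\mu_1,\mu_1')$. Apply the bound of Appendix A.3 to the second law. ∎

### C.2 Proof of Proposition 4.3

*Upper bound.* Reconstruct each center $\tilde x_j$ of an empirical minimizer, starting from a fixed point of $\mathcal K$. While a function $f_i$ in its cluster satisfies $f_i(x)>f_i(\tilde x_j)+\gamma$, replace $x$ by the projection of $x-\gamma g$ onto $\mathcal K$. Here $g$ is the subgradient of $f_i$ at $x$ of least norm, so $|g|\le1$.

Each update decreases $|x-\tilde x_j|^2$ by at least $\gamma^2$, so there are at most $4/\gamma^2$ updates. Appendix A.3 now applies with $A_l=1$, $\gamma_l=2^{-l}$, $\delta=0$ and $n=N/(k\log N)$. It gives the bound $Cn^{-1/2}\sum_{l\le L}2^{l/2}\le Cn^{-1/3}$.

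*Lower bound.* Let $m=\lceil C_1N^{2/3}\rceil$ and $t=\lfloor cm\rfloor$. By a standard random packing, there are unit vectors $w(\mathbf b)\in\mathbb R^m$, indexed by $\mathbf b\in\{\pm1\}^t$, with pairwise inner products at most $1/2$ in absolute value. Let $\mathcal K$ be the convex hull of the vectors $\pm w(\mathbf b)$.

Let $u$ be uniform on the unit sphere, and put $G=\mathbb E|u_1|\asymp m^{-1/2}$ and $\eta=G/2$. For $C_1$ large, $t\ge2N\eta$.

Draw a uniform message $\mathbf b^*$. With probability $1-\eta$, the loss is $(1+\langle u,x\rangle)/2$. With probability $\eta$, an index $j\le t$ is drawn uniformly and the loss is
$$
\max_{\mathbf b:\ b_j\ne b_j^*}\big(|\langle w(\mathbf b),x\rangle|-\tfrac12\big)_+.
$$
On losses of the first kind, a pair $(x,x')$ has risk $\frac12-\frac G4|x-x'|$. The pair $\pm w(\mathbf b^*)$ minimizes this risk and has zero loss of the second kind.

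If $|x-x'|\le1.99$, the excess risk is at least $G/800$. Otherwise, $y=(x-x')/2\in\mathcal K$ satisfies $|y|^2>0.99$, so some $\mathbf b$ has $|\langle w(\mathbf b),y\rangle|>0.99$. The parallelogram identity gives $|(x+x')/2|\le0.1$. Both centers then have loss at least $1/4$ on every index $j$ with $b_j\ne b_j^*$.

Let $U$ be the fraction of unseen indices. In both cases, the conditional expected excess risk is at least $GU/800$. Since $\mathbb EU\ge1-N\eta/t\ge1/2$, the minimax excess risk is at least $cG\ge c'N^{-1/3}$. ∎
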